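# How Many Trajectories per Task Does Multi-task Offline Q-Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning from $T$ tasks whose optimal action-value functions are linear in one unknown $d$-dimensional encoder, with $n$ trajectories per task. Guarantees in this setting are often summarised as $1/\sqrt{nT}$, which suggests that tasks can replace trajectories. We find the point at which this exchange stops. With polynomially many tasks, transfer to accuracy $\varepsilon$ requires $\tilde\Omega(d/\varepsilon)$ trajectories per task, even with horizon two and low-rank dynamics. For low-rank dynamics, we show that $\tilde O(d/\varepsilon)$ also suffice, whereas earlier analyses use order $1/\varepsilon^2$. When only the optimal values share a representation, selecting and freezing one encoder requires $\tilde\Theta(d/\varepsilon^2)$ trajectories per task at fixed horizon. Transferring a list of encoders restores the dependence $1/\varepsilon$, provided the tasks' data distributions overlap. None of our results assumes task diversity.

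## 1 Introduction

Offline datasets often contain many related tasks and little experience from each. Multitask methods pool these data to learn an encoder, which is then reused on a new task. Anyone who builds such a dataset must decide how much to record per task, and whether a shortage can be repaired by adding tasks.

Manda and Bharadwaj (2025) study this setting for Multitask Fitted Q-Iteration (MFQI; Borsa et al., 2016). They report a $1/\sqrt{nT}$ rate and argue that a downstream task inherits it through the frozen encoder. However, their complexity term is $\log(|\Phi||\Psi|^T)/(nT)$, where $\Phi$ and $\Psi$ are the encoder and decoder classes. This is at least $\log|\Psi|/n$, so accuracy $\varepsilon$ still calls for order $1/\varepsilon^2$ trajectories from every task. That cost is unavoidable if each source task must be solved. Transfer needs only the encoder, and in multitask linear regression the encoder can be learned from a constant number of samples per task.

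We show that the answer for Q-learning lies between these two, at $1/\varepsilon$. With $n$ trajectories, a task's next-stage value function is known only up to error $\sqrt{d/n}$. A dependence of the transitions on a missing feature can be detected within one task once its strength exceeds $\sqrt{d/n}$. What can stay hidden is the product of the two, $d/n$. Our upper bounds remove every larger source of error. Our lower bound uses the maximum in the Bellman operator to hide this product in a high-order parity, which polynomially many tasks cannot expose.

**Contributions.**

- We prove that every transfer method has error $\Omega(d/(n\log(dT)))$, even with low-rank dynamics (Theorem 1a).
- When only the optimal values are shared, we prove that a frozen encoder from the class has error $\Omega(\sqrt{d/n}/\log(dT))$. No algorithm therefore attains the proposed $1/\sqrt{nT}$ transfer rate (Theorem 1b).
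- For low-rank dynamics, we attain the floor $d/n$ up to logarithms, with polynomial dependence on the horizon and no condition on norms or covariances (Theorem 2).
- Under realizability and overlap, we attain error $\tilde O(1/n)$ at fixed horizon by transferring a list whose size does not depend on $\Phi$ (Theorem 3).

## 2 Related Work

**Offline Reinforcement Learning.** We use standard error propagation under concentrability (Chen and Jiang, 2019; Xie and Jiang, 2020). Realizability and concentrability alone do not give polynomial sample complexity in general (Foster et al., 2022; see Jia et al., 2024, for evaluation from trajectories). Our lower bounds have a different cause: their tasks have horizon two and are easy once the encoder is known.

**Multitask and Representation Learning in RL.** The closest guarantees are those of Lu et al. (2021), Cheng et al. (2022), Agarwal et al. (2023), Bose et al. (2024) and Ishfaq et al. (2024). These works fit a model or a value function to every source task, and their upstream errors contain a term of order $n^{-1/2}$. Several treat exploration or partial coverage, which we do not. They relate the target to the sources through span or diversity conditions, whereas we draw all tasks from one distribution.

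**Few Samples per Task.** Bias from task-specific parameters is the incidental parameter problem of Neyman and Scott (1948). For linear encoders, Duchi et al. (2022) and Niu et al. (2024) remove it with two samples per task; see also Cai et al. (2026). Zhang et al. (2024) analyse least squares with nonlinear encoders. For noiseless halfspaces, Aliakbarpour et al. (2024) use $d+2$ samples per task and $\varepsilon^{-O(d)}$ tasks. Their agnostic result with polynomially many tasks uses $\tilde O(d/\varepsilon^2)$ samples per task.

**Techniques.** We borrow leave-out quadratic forms (Kline et al., 2020), leverage reweighting (Cohen et al., 2015) and minimum-distance estimation (Yatracos, 1985). Products of two errors are familiar from debiased machine learning (Chernozhukov et al., 2018). Our lower bounds are related in spirit to moment matching for the absolute value (Cai and Low, 2011). Our list construction adapts boosting over nearly orthogonal sets from statistical query learning (Blum et al., 1994; Feldman, 2012).

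**Summary.** To our knowledge, neither the $1/\varepsilon$ threshold nor the quadratic cost of freezing an encoder has been established in the literature.

## 3 Preliminary

**Episodic MDP.** An MDP has a finite state space of arbitrary size, $K$ actions, horizon $H$, an initial distribution and random rewards in $[0,1]$. States are labelled by their stage, and values at stage $H+1$ are zero. We write $x=(s,a)$ and
$$\mathcal T_hV(x)=\mathbb E[r_h+V(s_{h+1})\mid x_h=x].$$
The suboptimality of a policy $\pi$ is $v^*-v^\pi$, where $v^\pi$ is its expected return.

**Multitask Episodic MDPs.** A task $M$ is an MDP together with a Markov behaviour policy, whose stage-$h$ state–action distribution is $\mu_h^M$. Tasks share states and actions. Each of $T$ source tasks supplies $n$ independent trajectories. In the upper bounds we write this number as $2n$ and split the data into halves.

For transfer, the sources and a target are drawn independently from one unknown task distribution, and the target supplies $m$ trajectories. For a function at stage $h$, $\|\cdot\|_p$ is the $L_p(\mu_h^M)$ norm of the task under discussion. We write $\mathbb E_t$ for the average over source tasks. The letters $c,C$ denote positive absolute constants.

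### 3.1 Multitask Offline Q-Learning with Shared Representations

The learner knows a finite class $\Phi$ of encoders $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. For any encoder $\psi$, let $Q_{\psi,w}$ be $\langle\psi,w\rangle$ clipped to $[0,H-h+1]$ at stage $h$, and let $V_{\psi,w}=\max_aQ_{\psi,w}$. As $w$ varies, these form the classes $\mathcal Q_\psi$ and $\mathcal V_\psi$.

For $h=H,\dots,1$, MFQI chooses $\tilde\phi_h\in\Phi$ and $\tilde Q_h^t\in\mathcal Q_{\tilde\phi_h}$ to minimise
$$\sum_{t=1}^T\sum_{i=1}^n\Big(\tilde Q^t_h(x_h^{t,i})-r_h^{t,i}-\tilde V^t_{h+1}(s_{h+1}^{t,i})\Big)^2,\qquad \tilde V_h^t=\max_a\tilde Q^t_h .$$

We measure a frozen encoder by the best policy it supports:
$$\operatorname{Loss}(\psi;M)=v^*-\max_{w_1,\dots,w_H}v^{\pi_{\psi,w}}.$$
Here $\pi_{\psi,w}$ is greedy for $\langle\psi,w_h\rangle$, with a fixed tie-breaking order. A learner is *proper* if, at each stage, its encoder agrees with a member of $\Phi$.

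### 3.2 Role of the Concentrability Coefficient

Throughout, every policy $\pi$ in every task satisfies $\mu_h^{\pi,M}\le\lambda\mu_h^M$, where $\mu_h^{\pi,M}$ is its state–action distribution.

Theorem 3b also requires *overlap*: $\mu_h^M\le\lambda\mu_h^{M'}$ for any two tasks. If the tasks share their initial distribution and transitions, overlap follows from concentrability.

## 4 Upstream Learning and Transfer

Fix $\delta\in(0,1/2)$ and set
$$L=\log\frac{2H|\Phi|}{\delta},\qquad \bar\kappa=\frac{d\log(2nK)}{n}+\frac{L}{nT}.$$

### 4.1 Algorithms

Our upstream algorithm asks whether a challenger $\phi'$ explains something that $\phi$ misses. One statistic checks this without bias at a pilot value function. A second checks it for all other value functions, with a tolerance proportional to their distance from the pilot.

We use the following result of Cohen et al. (2015). For a subspace $U\subset\mathbb R^n$ and $\alpha>0$, there is a diagonal matrix $W$ with entries in $[0,1]$, at most $\dim(U)/\alpha$ of them different from one, such that the orthogonal projector onto $WU$ has all diagonal entries at most $\alpha$.

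**Algorithm 1: Debiased encoder selection.**

1. Run MFQI on the first half of the data to obtain the pilots $\tilde V_h^t$.
2. For each stage $h$, ordered pair $(\phi,\phi')$ and task $t$, take the second-half transitions $(x_i,r_i,s_i')_{i\le n}$. Put $y_i=r_i+\tilde V_{h+1}^t(s_i')$ and $U_\phi=\{(\langle\phi(x_i),w\rangle)_{i\le n}:w\in\mathbb R^d\}$. Compute the following two statistics.
3. *Quadratic statistic.* Choose $W$ as above for $U_\phi+U_{\phi'}$ and $\alpha=1/2$. Let $\Pi$ project onto $W(U_\phi+U_{\phi'})$, and let $R$ be $\Pi$ minus the projector onto $WU_\phi$. Set
$$\Lambda=\operatorname{diag}\Big(\frac{R_{ii}}{1-\Pi_{ii}}\Big),\qquad A=R-\Lambda(I-\Pi),\qquad Z_t=(Wy)^\top A(Wy).$$
4. *Linear statistic.* Using only the $x_i$, choose a set $\mathcal G\subset[-1,1]^n\cap U_\phi^\perp$ of size at most $5^d$ such that
$$\min_{u\in U_\phi}\sum_i|f_i-u_i|\le2\max_{g\in\mathcal G}\langle g,f\rangle\quad\text{for all }f\in U_{\phi'}.\tag{1}$$
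Let $k_t$ be the least $k\ge0$ such that
$$\Big|\frac1n\sum_ig_i\Delta(s_i')\Big|\le\|\Delta\|_n\sqrt k+Hk$$
for all $g\in\mathcal G$ and all $\Delta=V-\tilde V^t_{h+1}$ with $V\in\mathcal V_\phi\cup\mathcal V_{\phi'}$. Here $\|\Delta\|_n^2=\frac1n\sum_i\Delta(s_i')^2$.
5. Return any $\hat\phi$ that, at every stage and against every $\phi'$, satisfies
$$\sum_tZ_t\le C_1H^2(\sqrt{dTL}+L),\qquad \mathbb E_tk_t\le C_2\bar\kappa,$$
where $C_1,C_2$ are sufficiently large absolute constants.

To obtain (1), take a $1/2$-net of the unit sphere of $(U_\phi+U_{\phi'})/U_\phi$ in the quotient $\ell_1$ norm, and choose a norming functional for each net point.

Algorithm 1 controls $L_1$ error, so downstream we use a regression step that tolerates $L_1$ misspecification.

**Algorithm 2: Minimum-distance FQI.** The inputs are the target data and a finite list $\mathcal L_h$ of $d$-dimensional encoders for each stage. Let $\mathcal F_h=\bigcup_{\psi\in\mathcal L_h}\mathcal Q_\psi$. For $h=H,\dots,1$, choose
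$$\hat Q_h\in\arg\min_{Q\in\mathcal F_h}\ \max_{Q',Q''\in\mathcal F_h}\Big|\frac1m\sum_i\operatorname{sgn}(Q'-Q'')(x_i)\big(Q(x_i)-r_i-\hat V_{h+1}(s_i')\big)\Big|,$$
and set $\hat V_h=\max_a\hat Q_h$. Return the greedy policy $\hat\pi$. A frozen encoder corresponds to lists of size one.

### 4.2 Theoretical Results

**Assumption 1 (Shared optimal values).** There is $\phi^*\in\Phi$ such that $Q_h^{*,M}=\langle\phi^*,w_h^M\rangle$ for every task and stage.

**Assumption 2 (Low-rank dynamics).** There is $\phi^*\in\Phi$ such that $\mathcal T_h^MV$ is linear in $\phi^*$ for every task, stage and $V\in\bigcup_{\phi\in\Phi}\mathcal V_\phi$.

Assumption 1 is the realizability condition of Manda and Bharadwaj (2025). Assumption 2 holds in low-rank MDPs with linear rewards, and it implies Assumption 1 by backward induction. We call an instance *$B$-bounded*, for $B\ge1$, if all encoders have Euclidean norm at most one and all $w_h^M$ have norm at most $B$.

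**Theorem 1 (Lower bounds).** *Let $\ell=\log(2dT)$, $d\ge C\ell$ and $n\ge Cd\ell$. Each statement below holds in the worst case over a family of $\sqrt d$-bounded task distributions with $H=K=2$, $\lambda=4$ and one known data distribution common to all tasks.*

*(a) For every $N\ge1$ there is such a family, satisfying Assumption 2 with $|\Phi|=2^N$, on which every transfer method with $m\le nN/d$ has*
$$\mathbb E[v^*-v^{\hat\pi}]\ge\frac{c\,d}{n\ell}.$$

*(b) There is such a family, satisfying Assumption 1 and having common known transitions, on which every proper learner has*
$$\mathbb E\operatorname{Loss}(\hat\phi;M)\ge\frac c\ell\sqrt{\frac dn}.$$
*For learners that may return any $D$-dimensional encoder, there is such a family with lower bound $c\sqrt{d/n}/(D^3\ell)$, provided the conditions on $d$ and $n$ hold with $\ell\log^2(2D)$ in place of $\ell$.*

**Theorem 2 (Low-rank dynamics).** *Under Assumption 2, let $\hat\phi$ be the output of Algorithm 1, and put*
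$$\varepsilon_{n,T}=\frac{d\log(2nK)}n+\Big(\frac{dL}{n^2T}\Big)^{1/4}+\sqrt{\frac L{nT}}.$$

*(a) For any fixed source tasks, with probability at least $1-\delta$,*
$$\mathbb E_t\operatorname{Loss}(\hat\phi;M_t)\le C\lambda^2H^3\varepsilon_{n,T}.$$

*(b) In the transfer setting, with probability at least $1-\delta$ over the sources, Algorithm 2 with $\hat\phi$ frozen satisfies*
$$\mathbb E[v^*-v^{\hat\pi}]\le C\lambda^2H^3\varepsilon_{n,T}+C\lambda H^2\Big(\frac LT+\sqrt{\frac{d\log(2mK)}m}\Big).$$
*The expectation is over the target and its data.*

**Remarks.** Up to logarithms and powers of $H$ and $\lambda$, Theorem 2 gives accuracy $\varepsilon$ with
$$n=\frac d\varepsilon,\qquad T=\frac L{d\varepsilon^2}+\frac L\varepsilon,\qquad m=\frac d{\varepsilon^2}.$$
The encoder is therefore learned to an accuracy at which, in general, no source task can be solved. Theorem 1a shows that this $n$ is optimal up to logarithms. Some restriction on $m$ is necessary there, since a target with enough data can learn the encoder by itself. The family in Theorem 1b is $1$-bounded when $n\ge d^2$, matching the normalisation of Manda and Bharadwaj (2025).

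### 4.3 Bounds under Realizability Alone

**Theorem 3 (Shared optimal values).** *Under Assumption 1, each statement below holds with probability at least $1-\delta$ over the sources.*

*(a) Algorithm 2 with the MFQI encoders frozen satisfies*
$$\mathbb E[v^*-v^{\hat\pi}]\le(C\lambda)^{2H}\Big(\sqrt{\bar\kappa}+\frac LT+\sqrt{\frac{d\log(2mK)}m}\Big).$$

*(b) Suppose also that the tasks overlap and are $B$-bounded, that $n\ge4d\lambda HKB$, and that $T\ge n^{C}L$. From the source data one can construct lists of $d$-dimensional encoders with $\log|\mathcal L_h|\le n^{C}$. For $m\ge n^{C'}$, where $C'$ is another absolute constant, Algorithm 2 with these lists satisfies*
$$\mathbb E[v^*-v^{\hat\pi}]\le(2d\lambda)^{CH}\,\frac{\log n}{n}.$$

**Remarks.** Part (a) and Theorem 1b show that, at fixed horizon, MFQI has the best per-task requirement among proper frozen encoders, up to logarithms. Part (b) shows that freezing is itself costly. The source data may be unable to select a good encoder and yet narrow the choice enough for the target to finish it. The lists are constructed in Appendix E. We have not optimised the exponents in part (b).

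## 5 Examples

Two calculations with $H=1$ help to interpret the theorems.

**Without a Bellman backup, the floor disappears.** Suppose that all tasks have the same known data distribution, as in Theorem 1, and let $\Sigma_\phi=\mathbb E\phi\phi^\top$. From two samples of a task, form $r_1r_2\,\phi(x_1)^\top\Sigma_\phi^{+}\phi(x_2)$. This is unbiased for the squared norm of the projection of the mean reward onto the span of $\phi$, and its variance is at most $d$. Maximising its average over tasks gives loss tending to zero as $T\to\infty$, with $n=2$.

**MFQI does not attain Theorem 2.** Let $n\ge d\ge5$ and $J=d-1$. Draw $(j,b)\in[J]\times\{0,1\}$ and $a=\pm1$ uniformly. The reward is $(1-\gamma a)/2$ if $b=0$ and a fair bit if $b=1$, where $\gamma^2=J/(4n)$. Compare $\phi^*=(1,a(1-b),0,\dots,0)$ with $\phi'=(1,be_j)$.

The expected residual sum of squares is at least $n/8-1/4$ for $\phi^*$. For $\phi'$ it is at most $n/8+J/32-0.39J/4$, because on average at least $0.39J$ of the noisy cells are occupied. The second quantity is smaller, so MFQI selects $\phi'$ as $T\to\infty$. With ties broken towards $+1$, its loss is $\frac14\sqrt{(d-1)/n}$.

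## 6 Conclusion

Table 1 records how many trajectories per task are needed when $T$ is polynomial in $(d,1/\varepsilon,\log|\Phi|)$ and $m$ is polynomial in $(d,1/\varepsilon)$.

**Table 1.** Per-task sample size for fixed $H\ge2$, $K\ge2$ and $\lambda\ge4$. The lower bounds apply for small $\varepsilon$ and $d\gtrsim\log(1/\varepsilon)$.

| Shared structure | Proper frozen encoder | Any transfer method |
|---|---|---|
| Low-rank dynamics | $\tilde\Theta(d/\varepsilon)$ | $\tilde\Theta(d/\varepsilon)$ |
| Optimal values only | $\tilde\Theta(d/\varepsilon^2)$ | between $\tilde\Omega(d/\varepsilon)$ and $\tilde O(\mathrm{poly}(d)/\varepsilon)$, with overlap and $B\le\mathrm{poly}(d)$ |

The results are statistical: our algorithms enumerate $\Phi$ and are not computationally efficient. We leave open the power of $d$ in the last entry, whether overlap is needed there, and the extension to single-policy coverage.

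## A Standard Tools

**Lemma 1.** *Let $\pi$ be greedy for $Q_1,\dots,Q_H$, let $V_h=\max_aQ_h$, and let $p\in\{1,2\}$. Then*
$$\|V_h-V_h^*\|_p\le\lambda^{1/p}\min\Big\{\|Q_h-Q_h^*\|_p,\ \sum_{j\ge h}\|Q_j-\mathcal T_jV_{j+1}\|_p\Big\},$$
$$v^*-v^\pi\le2\lambda\min\Big\{\sum_h\|Q_h-Q_h^*\|_1,\ \sum_h\|Q_h-\mathcal T_hV_{h+1}\|_1\Big\}.$$

*Proof.* Let $\pi'$ follow the behaviour policy before stage $h$, and from then on maximise $|Q_j-Q_j^*|$. Then $|V_j-V_j^*|(s)\le|Q_j-Q_j^*|(s,\pi'(s))$. Concentrability gives the first bound. For the second, unroll along $\pi'$ with the triangle and Jensen inequalities before changing measure.

The performance difference identity and greediness give
$$v^*-v^\pi\le\sum_h\mathbb E_\pi\big[(Q_h^*-Q_h)(s_h,\pi^*(s_h))+(Q_h-Q_h^*)(x_h)\big].$$
Telescoping gives $v^*-v^\pi\le\sum_h(\mathbb E_{\pi^*}-\mathbb E_\pi)[\mathcal T_hV_{h+1}-Q_h]$. Apply concentrability to both. ∎

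**Lemma 2.** *Take $n$ independent observations, not necessarily identically distributed. Write $\hat Eg$ for a sample mean and $Eg$ for its expectation. Suppose a class of functions bounded by $b$ has, on any $2n$ points, a sup-norm $(b/n)$-cover of size $e^\Gamma$, with $\Gamma\ge1$. Then there is a random $\xi\ge0$ with $\Pr(\xi>z)\le e^{-z}$ such that, for $\kappa=(\Gamma+\xi)/n$ and all $g$ in the class,*
$$|\hat Eg-Eg|\le C\Big(\sqrt{\kappa\min(\hat Eg^2,Eg^2)}+b\kappa\Big),\qquad\hat Eg^2\le2Eg^2+Cb^2\kappa.$$

*Proof.* Fix $z$ and put $\kappa=(\Gamma+z)/n$; we may assume $\kappa\le1$. We first prove the deviation bound with $\hat Eg^2+Eg^2$ in place of the minimum.

Suppose some $g$ violates it. By the Chebyshev and Markov inequalities, with probability at least $1/2$ an independent copy of the sample has $|\hat E'g-Eg|\le2\sqrt{Eg^2/n}$ and $\hat E'g^2\le4Eg^2$. In that case
$$|\hat Eg-\hat E'g|>\tfrac{C-2}2\Big(\sqrt{\kappa(\hat Eg^2+\hat E'g^2)}+b\kappa\Big).$$
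Swap each observation with its copy at random. Hoeffding's inequality and a union bound over the cover show that some $g$ satisfies this display with probability at most $e^{-z}/4$, for $C$ large.

The same argument for $g^2$ shows that each of $\hat Eg^2$ and $Eg^2$ is at most twice the other plus $Cb^2\kappa$. Both claims therefore hold with probability at least $1-e^{-z}$. Let $\xi$ be the least $z\ge0$ for which they hold. ∎

On $2n$ states, the values of $Q_{\psi,w}$ rounded to mesh $H/(Cn)$ are determined by the position of $w$ relative to $O(n^2K)$ hyperplanes. There are thus $(2nK)^{O(d)}$ patterns, and a similar count applies to $\operatorname{sgn}(Q-Q')$. Once the encoders are fixed, every class to which we apply Lemma 2 has $\Gamma=O(d\log(2nK))$.

For independent tasks, $\mathbb Ee^{\xi_t/2}\le2$ gives $\sum_t\xi_t\le2T+2z$ with probability at least $1-e^{-z}$. Hence, with probability at least $1-\delta/10$,
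$$\mathbb E_t\kappa_t\le C\bar\kappa\tag{2}$$
simultaneously for any fixed collection of $O(H|\Phi|^2)$ applications of Lemma 2.

**Lemma 3.** *With probability at least $1-\delta/10$, MFQI satisfies the following for all $h$. Under Assumption 2,*
$$\mathbb E_t\|\tilde V_h^t-V_h^{*,t}\|_2^2\le C\lambda H^4\bar\kappa.$$
*Under Assumption 1, both this quantity and $\mathbb E_t\|\tilde Q_h^t-Q_h^{*,t}\|_2^2$ are at most $C(8\lambda)^HH^2\bar\kappa$.*

*Proof.* For $Q\in\mathcal Q_\phi$, $Q^\circ\in\mathcal Q_{\phi^*}$ and $V\in\mathcal V_{\phi'}$, let $g=(Q-r-V)^2-(Q^\circ-r-V)^2$. Then $|g|\le2H|Q-Q^\circ|$ and
$$Eg=\|Q-Q^\circ\|_2^2+2\langle Q-Q^\circ,Q^\circ-\mathcal T_hV\rangle.$$
Lemma 2 and the AM–GM inequality give
$$\|Q-Q^\circ\|_2^2\le2\hat Eg+8\|Q^\circ-\mathcal T_hV\|_2^2+CH^2\kappa_t.$$
At the MFQI solution, the terms $\hat Eg$ have a nonpositive sum over tasks.

Under Assumption 2, take $Q^\circ=\mathcal T_h\tilde V_{h+1}^t$ and use (2) and Lemma 1. Under Assumption 1, take $Q^\circ=Q_h^{*,t}$. The middle term is then at most $8\lambda\|\tilde Q^t_{h+1}-Q^{*,t}_{h+1}\|_2^2$, and we unroll the recursion. ∎

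**Lemma 4.** *Algorithm 2 satisfies*
$$\|\hat Q_h-\mathcal T_h\hat V_{h+1}\|_1\le3\min_{Q\in\mathcal F_h}\|Q-\mathcal T_h\hat V_{h+1}\|_1+\zeta_h,$$
*where $\mathbb E\zeta_h\le CH\sqrt{(d\log(2mK)+\max_j\log|\mathcal L_j|)/m}$. Consequently,*
$$v^*-v^{\hat\pi}\le(4\lambda)^H\sum_h\Big(3\min_{Q\in\mathcal F_h}\|Q-Q_h^*\|_1+\zeta_h\Big).\tag{3}$$

*Proof.* Let $\zeta_h/2$ be the largest deviation from its mean of any average that can occur at stage $h$ of Algorithm 2. Lemma 2 bounds its expectation.

Let $Q^\circ$ attain the minimum in the first claim, with value $e$. Its empirical objective is at most $e+\zeta_h/2$, and so is that of $\hat Q_h$. Testing with $\operatorname{sgn}(\hat Q_h-Q^\circ)$ gives $\|\hat Q_h-Q^\circ\|_1\le2e+\zeta_h$, which proves the claim. By Lemma 1,
$$\|\hat Q_h-Q_h^*\|_1\le3\min_{Q\in\mathcal F_h}\|Q-Q_h^*\|_1+4\lambda\|\hat Q_{h+1}-Q_{h+1}^*\|_1+\zeta_h.$$
Unrolling and applying Lemma 1 again gives (3). ∎

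## B Proof of Theorem 1a

In both lower bounds, the actions are $\pm1$, the behaviour policy is uniform and ties go to $+1$. The first reward is zero and the second is $(1+y)/2$ for a random sign $y$. In Appendices B and C, $x$ denotes a vector of signs or zeros, and $\chi_S(x)=\prod_{l\in S}x_l$. We use two facts.

First, for uniform $x\in\{\pm1\}^{2p}$, let $\gamma_p=\mathbb E[\chi_{[2p]}(x)\,|\sum_lx_l|]$. This is $4^{-p}$ times the $2p$-th finite difference of $j\mapsto|2j-2p|$. The second difference of that function is $4$ at $j=p$ and zero elsewhere. Thus
$$|\gamma_p|=4^{1-p}\binom{2p-2}{p-1}\ge\frac1{2\sqrt p}.\tag{4}$$

Second, each trajectory will fall in one of $J$ groups uniformly, and the groups will have independent parameters. If $n/J\ge q$, a group's count exceeds $8n/J$ with probability at most $e^{-8q}$. Suppose that, for every count up to $8n/J$, two hypotheses give group-data densities within $L_2$ distance $\rho$ under some reference probability law. Then the laws of all the source data satisfy
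$$\mathrm{TV}\le TJ(e^{-8q}+\rho/2).\tag{5}$$

**Construction.** Put
$$q=\lceil4\log(8dT)\rceil,\qquad J=\Big\lfloor\frac{d-1}{4q}\Big\rfloor,\qquad\alpha^2=\frac{qJ}{100n}.$$
The hypotheses give $J\ge cd/\ell$, $n/J\ge q$ and $\alpha\sqrt{2q}\le1$.

The task distribution is indexed by $u\in\{\pm1\}^N$. Divide $[4q]$ into $q$ blocks, each made of two pairs. For each $j\in[J]$ independently, a task draws a set $S_j$ by choosing one pair from each block uniformly. For such a set $S$, define
$$g_S(x)=\operatorname{sgn}(\gamma_q)\chi_S(x),\qquad f_S(x)=\frac1{\sqrt{2q}}\sum_{l\in S}x_l.$$

The first state $(j,i)$ is uniform on $[J]\times[N]$. Action $a$ leads to $(j,x)$, for $x\in\{\pm1\}^{4q}$, with probability $2^{-4q}(1+\alpha au_ig_{S_j}(x))$. After the second action $b$, we have $\mathbb Ey=\alpha bf_{S_j}(x)$.

The encoder $\phi_u$ is $(e_j,au_ie_j)/\sqrt2$ at stage one and $(1,b\,e_j\otimes x/\sqrt{4q})/\sqrt2$ at stage two, padded with zeros. Assumption 2 holds and the instance is $\sqrt d$-bounded. Both data distributions are uniform, and $\lambda=4$ is valid.

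Since $V_2^*=(1+\alpha|f_{S_j}|)/2$, the optimal first action is $u_i$. By (4), its advantage is
$$\frac{\alpha^2|\gamma_q|}{\sqrt{2q}}\ge\frac J{300n}.\tag{6}$$

**The sources hide $u$.** Relative to the uniform law, one trajectory in a group has density
$$p_S=(1+\alpha au_ig_S)(1+\alpha ybf_S).$$
Compare it with $p_S^0=1+\alpha ybf_S$, which does not involve $u$. Averaging over $a$ and $y$ gives
$$\langle p_S,p_{S'}\rangle=\mathbb E(1+\alpha^2g_Sg_{S'})(1+\alpha^2f_Sf_{S'}),$$
$$\langle p_S,p_{S'}^0\rangle=\langle p_S^0,p_{S'}^0\rangle=1+\alpha^2\mathbb Ef_Sf_{S'}.$$

If $S\ne S'$, then $g_Sg_{S'}$ is a parity of degree at least four, while $f_Sf_{S'}$ has degree at most two. The three inner products then coincide. The event $S=S'$ has probability $2^{-q}$. For $\nu\le8n/J$ trajectories, therefore,
$$\big\|\mathbb E_Sp_S^{\otimes\nu}-\mathbb E_S(p_S^0)^{\otimes\nu}\big\|_2^2\le2^{-q}(1+\alpha^2)^{2\nu}\le e^{-q/2}.$$
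By (5), the source data are within total variation $1/8$ of a law that does not depend on $u$.

**The target does not recover $u$.** Flip one coordinate $u_i$. The source law moves by at most $1/4$. Even given the target's sets $S_j$, its two data laws have KL divergence at most $3m\alpha^2/N\le3/400$. By Pinsker's inequality, their total variation is at most $1/16$.

Averaging over uniform $u$, any method therefore chooses the wrong action at $(j,i)$ with probability at least $1/4$. Multiplying by (6) proves the claim. ∎

## C Proof of Theorem 1b

**Construction.** Take $r=3$ for proper learners. For dimension $D$, take the least $r$ with $2^r\ge8(D+1)^2$. Put
$$q=\lceil\log(2^{r+3}dT)\rceil,\quad k=2qr,\quad J=\Big\lfloor\frac{d-1}k\Big\rfloor,\quad\beta^2=\frac J{32nr}.$$
The hypotheses give $J\ge d/(4k)$, $n/J\ge q$ and $\beta k\le1$.

Divide $[k]$ into $r$ blocks of size $2q$. For $I\subset[r]$, let $S_I$ be the union of the corresponding blocks. The task distribution is indexed by $u\in\{\pm1\}^r$. A task draws $\theta_1,\dots,\theta_J\in\{\pm1\}^k$ independently and uniformly, subject to block $l$ of each vector having product $u_l$.

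The first state $(j,I)$ is uniform over $j\in[J]$ and nonempty $I$. Action $a$ leads to $(j,x)$, where $x\in\{0,\pm1\}^k$ is uniform subject to
$$\operatorname{supp}x=S_I,\qquad\chi_{S_I}(x)=a\operatorname{sgn}(\gamma_{q|I|}).$$
After action $b$, we have $\mathbb Ey=\beta b\langle\theta_j,x\rangle$. The transitions are common to all tasks, and $\lambda=4$ is valid.

For constants $c_I$ that do not depend on the task,
$$Q_1^*((j,I),a)=c_I+\tfrac12\beta|\gamma_{q|I|}|\,a\chi_I(u).$$
Let $\phi_u$ be this single function at stage one, and $(1,b\,e_j\otimes x/\sqrt k)/\sqrt2$ at stage two. Assumption 1 holds. The squared decoder norms are $1$ at stage one and at most $1/2+d^2/(64n)$ at stage two.

The optimal first action is $\chi_I(u)$. By (4), its advantage is at least
$$\frac\beta{2\sqrt{qr}}\ge\frac{c\sqrt{d/n}}{r^{5/2}\ell}.\tag{7}$$

**The sources hide $u$.** Fix a group with $\nu\le8n/J$ trajectories. Let $p_\theta$ be the density of its data relative to the law with fair signs $y$. Then
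$$\langle p_\theta,p_{\theta'}\rangle=\Big(1+\beta^2\omega\sum_l\theta_l\theta_l'\Big)^\nu,\qquad\omega=\Pr(l\in S_I)\le1.$$
As a polynomial in $\sigma_l=\theta_l\theta_l'$, this is dominated coefficientwise by $\exp(s\sum_l\sigma_l)$, where $s=\nu\beta^2\le1/(4r)$. Its Fourier coefficient at a set $S$ is therefore at most
$$(\sinh s)^{|S|}(\cosh s)^{k-|S|}\le s^{|S|}e^{ks^2/2}.$$

Relative to the uniform prior, the prior of $\theta$ given $u$ has density $\sum_I\chi_I(u)\chi_{S_I}(\theta)$. The squared $L_2$ distance between the two mixtures is thus the sum of the Fourier coefficients at the nonempty sets $S_I$. This is at most $2^rs^{2q}e^{qrs^2}\le2^re^{-2q}$. By (5), the source data are within total variation $1/8$ of a law that does not depend on $u$.

**Proper encoders.** Draw $u$ uniformly. At stage one, $\phi_{\hat u}$ supports only the policies $\pm\chi_I(\hat u)$ and the constant $+1$. Unless $u\in\{\hat u,(1,1,1)\}$, each of them errs on at least $3/7$ of the states. This exceptional event has probability at most $1/4+1/8$. Now apply (7).

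**Arbitrary encoders.** Forster (2002) proved that a real matrix whose signs form an $M_1\times M_2$ matrix of spectral norm $\sigma$ has rank at least $\sqrt{M_1M_2}/\sigma$.

Fix a $D$-dimensional encoder and a group $j$. Suppose the encoder supports the policy $I\mapsto\chi_I(u)$ in that group for $M_1$ values of $u$. Add a small constant to the action differences to remove ties. The resulting matrix has rank at most $D+1$. Its sign matrix is a submatrix of a Hadamard matrix, with $2^r-1$ columns and norm at most $2^{r/2}$. Hence $M_1\le2(D+1)^2\le2^r/4$.

With probability at least $5/8$, every supported policy therefore errs on at least one state of group $j$. The expected loss is at least $\frac58 2^{-r}$ times the right side of (7). Since $2^rr^{5/2}\le CD^3$, the claim follows. ∎

## D Proof of Theorem 2

Condition on the first half of the data, and assume the conclusion of Lemma 3. We analyse one stage at a time and drop its index. In the next two steps we also condition on all the $x_i$ at that stage.

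**The quadratic statistic.** Suppose $\phi^*\in\{\phi,\phi'\}$. Write $Wy=f+e$, where $f=W(\mathcal T\tilde V(x_i))_i$. The coordinates of $e$ are independent, centred and bounded by $H$. Assumption 2 gives $\Pi f=f$.

The matrix $R$ is a projector of rank at most $d$, with $R\preceq\Pi$. Thus $0\le\Lambda_{ii}\le\min(1,2R_{ii})$ and $\|\Lambda\|_F^2\le2d$. The matrix $A$ has zero diagonal, $\|A\|\le2$ and $\|A\|_F^2\le6d$. Writing $|\cdot|$ for the Euclidean norm,
$$Z_t=|Rf|^2+\langle2Rf-(I-\Pi)\Lambda f,e\rangle+e^\top Ae,\qquad|\Lambda f|^2\le2dH^2.$$

For such $e$ and any zero-diagonal $A$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $|e^\top Ae|\le CH^2(\|A\|_F\sqrt z+\|A\|z)$ with probability at least $1-2e^{-z}$. Apply it to the block-diagonal matrix of all tasks, and apply Hoeffding's inequality to the linear term. With $S=\sum_t|R_tf_t|^2$, we obtain
$$\Big|\sum_tZ_t-S\Big|\le\frac S2+CH^2(\sqrt{dTL}+L)$$
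for all stages and all such pairs, with probability at least $1-\delta/10$.

If $\phi=\phi^*$, then $S=0$ and the test passes. If $\phi$ passes against $\phi'=\phi^*$, then
$$\mathbb E_t\frac{|R_tf_t|}{\sqrt n}\le\sqrt{\frac S{nT}}\le CH\varepsilon_{n,T}.\tag{8}$$

**The linear statistic.** Apply Lemma 2 to the functions $(i,s')\mapsto g_i\Delta(s')$. Uniformly in $g$ and $V$,
$$\Big|\frac1n\sum_ig_i\big(\Delta(s_i')-(\mathcal TV-\mathcal T\tilde V)(x_i)\big)\Big|\le C(\|\Delta\|_n\sqrt{\kappa_t}+H\kappa_t).$$
By Assumption 2, the vector $((\mathcal TV-\mathcal T\tilde V)(x_i))_i$ lies in $U_{\phi^*}$. If $\phi=\phi^*$, it is orthogonal to every $g$, so $k_t\le C\kappa_t$. By (2), the test passes. In particular, Algorithm 1 has an output.

For the pair $(\hat\phi,\phi^*)$, property (1) gives
$$\min_{u\in U_{\hat\phi}}\frac1n\sum_i|(\mathcal TV-\mathcal T\tilde V)(x_i)-u_i|\le C\big(\|\Delta\|_n\sqrt{k_t+\kappa_t}+H(k_t+\kappa_t)\big).\tag{9}$$

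**From the sample to the population.** Note that
$$|Rf|=\min_{u\in U_{\hat\phi}}\big|W\big((\mathcal T\tilde V(x_i))_i-u\big)\big|.$$
Add a minimiser here to one in (9) and clip, obtaining $Q\in\mathcal Q_{\hat\phi}$. Clipping does not increase the distance to $\mathcal TV$. At most $4d$ points have weight below one, and each contributes error at most $H$. Thus $\hat E|Q-\mathcal TV|$ is at most $|Rf|/\sqrt n+4dH/n$ plus the right side of (9).

Now apply Lemma 2 without conditioning on the $x_i$. For $Q\in\mathcal Q_\phi$ and $Q'\in\mathcal Q_{\phi^*}$, it gives $\|Q-Q'\|_1\le2\hat E|Q-Q'|+CH\kappa$. It also gives $\|\Delta\|_n^2\le2\|\Delta\|_2^2+CH^2\kappa$.

Let $\kappa_t'$ be the sum of $k_t$ and the three variables $\kappa$ used so far. Then $\mathbb E_t\kappa_t'\le C\bar\kappa$. Since $\mathcal TV\in\mathcal Q_{\phi^*}$, every $V\in\mathcal V_{\hat\phi}\cup\mathcal V_{\phi^*}$ satisfies
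$$\min_{Q\in\mathcal Q_{\hat\phi}}\|Q-\mathcal TV\|_1\le C\Big(\frac{|R_tf_t|}{\sqrt n}+\sqrt{\kappa_t'}\,\|V-\tilde V\|_2+H\kappa_t'\Big).\tag{10}$$
The middle term is the product of errors described in the introduction.

**Part (a).** Let $\eta=1/(6\lambda H^2)$, and define
$$\operatorname{Def}(\phi;M)=\sum_h\ \sup_{V\in\mathcal V_\phi\cup\{V_{h+1}^*\}}\Big[\min_{Q\in\mathcal Q_\phi}\|Q-\mathcal T_hV\|_1-\eta\|V-V_{h+1}^*\|_2^2\Big].$$
This quantity lies in $[0,H^2]$ and does not depend on the data. In (10), use
$$C\sqrt{\kappa_t'}\|V-\tilde V\|_2\le\eta\|V-V^*\|_2^2+\frac{C^2\kappa_t'}{4\eta}+C\sqrt{\kappa_t'}\|\tilde V-V^*\|_2.$$

We may assume $L\le nT$, since otherwise the theorem is trivial. Then $\bar\kappa\le\varepsilon_{n,T}$. Averaging over tasks with (8), Cauchy–Schwarz and Lemma 3 gives
$$\mathbb E_t\operatorname{Def}(\hat\phi;M_t)\le C\lambda H^3\varepsilon_{n,T}.\tag{11}$$
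Taking $V=V_{h+1}^*$ in the definition and using Lemma 1 gives $\operatorname{Loss}\le2\lambda\operatorname{Def}$. This proves (a).

**Part (b).** A multiplicative Chernoff bound and a union bound over $\Phi$ give, with probability at least $1-\delta/10$,
$$\mathbb E_M\operatorname{Def}(\hat\phi;M)\le2\mathbb E_t\operatorname{Def}(\hat\phi;M_t)+CH^2L/T.$$

On the target, let $b=\sum_h\|\hat Q_h-\mathcal T_h\hat V_{h+1}\|_1$. Lemma 1 gives $\|\hat V_{h+1}-V_{h+1}^*\|_2^2\le H\lambda b$. By Lemma 4,
$$b\le3\operatorname{Def}(\hat\phi;M)+3\eta H^2\lambda b+\sum_h\zeta_h.$$
Since $3\eta H^2\lambda=1/2$,
$$v^*-v^{\hat\pi}\le2\lambda b\le12\lambda\operatorname{Def}(\hat\phi;M)+4\lambda\sum_h\zeta_h.$$
Take expectations and use (11). ∎

## E Proof of Theorem 3

**Part (a).** Lemma 3 bounds the source average of $\min_{Q\in\mathcal Q_{\tilde\phi_h}}\|Q-Q_h^*\|_1$ by $C(8\lambda)^{H/2}H\sqrt{\bar\kappa}$. By a Chernoff bound over $\Phi$ and $h$, its expectation on the target is at most twice this plus $CHL/T$. Apply (3).

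**Part (b).** We approximate a rescaled $\phi^*$ by gradient descent. The true gradient is unknown, but the data provide a short list of directions, one of which correlates with it until the approximation is good. We branch over that list.

Put $\kappa=d\log n/n$ and $\tau=n^{-32}$. Condition on the source tasks and the first half of the data. At stage $h$, let $\mu=\mathbb E_t\mu_h^t$. Overlap gives $\mu/\lambda\le\mu_h^t\le\lambda\mu$. We write $\langle G,f\rangle_t=\mathbb E_{\mu_h^t}[Gf]$, also for vector- and matrix-valued products.

**Step 1: Candidates.** Write $w_t$ for the true decoder, and let $\sigma$ be an auxiliary uniform sign vector. From now on, $\mathbb E_t$ also averages over these signs. Define
$$A=(\mathbb E_tw_tw_t^\top+n^{-2}I)^{1/2},\qquad z_t=A^{-1}(w_t+\sigma/n).$$
Then $\mathbb E_tz_tz_t^\top=I$, $|z_t|\le n^2$ and $\|A\|\le2B$.

Let $\mathcal U$ consist of all maps $A'\phi$, where $\phi\in\Phi$ and $A'$ belongs to a fixed $n^{-3}$-net of the matrices of operator norm at most $2B$. Then $\log|\mathcal U|\le L+Cd^2\log n$, and some $u^*\in\mathcal U$ satisfies
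$$|u^*\cdot z_t-Q_h^{*,t}|\le2\sqrt d/n\quad\text{pointwise}.$$

For an encoder $\psi$, define the potential
$$F(\psi)=\mathbb E_\mu\sqrt{|u^*-\psi|^2+n^{-2}}.$$
Since $F\ge1/n$,
$$\big(\mathbb E_t\|Q_{\psi,z_t}-Q_h^{*,t}\|_1^2\big)^{1/2}\le3\lambda\sqrt d\,F(\psi).\tag{12}$$

**Step 2: The lists.** Set $\mathcal L_{H+1}=\{0\}$. For each $\psi^+\in\mathcal L_{h+1}$, grow a tree of encoders with root $0$ and depth $8n^2/\tau^2$. The list $\mathcal L_h$ consists of all nodes of these trees.

At a node $\psi$, each candidate $u\in\mathcal U$ defines a direction
$$G_u=\frac{u-\psi}{\sqrt{|u-\psi|^2+n^{-2}}}.$$
For $G=G_u$, and with $y_i$ as in Algorithm 1, compute
$$a_t=\big(G(x_1)\cdot G(x_2)\big)\big(y_1y_2+\psi(x_1)\cdot\psi(x_2)\big),$$
$$b_t=\sup_{V\in\mathcal V_{\psi^+}}\Big(\big|\hat E[G(x)\Delta(s')]\big|-C_3\sqrt d\,(\|\Delta\|_n\sqrt\kappa+H\kappa)\Big)_+,$$
where $\Delta=V-\tilde V_{h+1}^t$ and $C_3$ is a large absolute constant. *Flag* $G$ if $\mathbb E_t(a_t+b_t)\ge2n^{-10}$.

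Estimate inner products in $L_2(\mu;\mathbb R^d)$ using $x_1$ from each task. Choose a maximal set $\mathcal N$ of flagged directions whose pairwise estimated inner products are at most $\tau$ in absolute value. The children of $\psi$ are the maps $\psi\pm\frac\tau{2n}G$ for $G\in\mathcal N$, projected pointwise onto the ball of radius $n$.

A node is determined by a sequence of signed candidates. The set of all possible nodes is therefore independent of the data and has logarithmic size at most $n^{O(1)}L$. By Hoeffding's inequality and $T\ge n^CL$, with probability at least $1-\delta/10$ all these averages over tasks are within $\tau/2$ of their means, uniformly over possible nodes and candidates. Assume this from now on.

Write $\bar a_t,\bar b_t$ for the means of the two statistics. Independence of the first two observations gives
$$\bar a_t=|\langle G,\mathcal T\tilde V\rangle_t|^2+\|\langle G,\psi^\top\rangle_t\|_F^2.\tag{13}$$
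Apply Lemma 2 to $\Delta$ and to each coordinate of $G\Delta$, with total failure probability $n^{-12}$. Since $0\le b_t\le H$, we get
$$\bar b_t\le\sup_{V\in\mathcal V_{\psi^+}}|\langle G,\mathcal TV-\mathcal T\tilde V\rangle_t|+Hn^{-12},\tag{14}$$
and, for every $V\in\mathcal V_{\psi^+}$,
$$|\langle G,\mathcal TV-\mathcal T\tilde V\rangle_t|\le2\bar b_t+C\sqrt d\,(\|V-\tilde V\|_2\sqrt\kappa+H\kappa).\tag{15}$$

**Step 3: The lists are small.** By counting hyperplane cells, $\mathcal V_{\psi^+}$ has pseudo-dimension $O(d\log(2K))$. A $[0,H]$-valued class of pseudo-dimension $p$ has an $L_1$ cover of radius $\epsilon\le H$ and size $(CH/\epsilon)^{Cp}$ under any distribution (Haussler, 1992).

Let $\mathcal K_t$ contain the coordinates of $\psi$, the function $\mathcal T\tilde V$, and $\mathcal TV$ for $V$ in such a cover of radius $n^{-11}$ under $\mu_{h+1}^t$. These functions are bounded by $n$, and $\log|\mathcal K_t|\le n^{O(1)}$. Put
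$$\nu_t(G)=\max_{i\le d,\ f\in\mathcal K_t}|\langle G_i,f\rangle_t|\le n.$$

By (13) and (14), $\bar a_t+\bar b_t\le\frac12n^3\nu_t(G)+\frac12n^{-10}$. A flagged direction has $\mathbb E_t(\bar a_t+\bar b_t)\ge n^{-10}$, so $\mathbb E_t\nu_t(G)\ge n^{-13}$. It follows that $\nu_t(G)\ge n^{-14}$ on at least a fraction $n^{-15}$ of the tasks.

Each functional $G\mapsto\langle G_i,f\rangle_t$ has squared norm at most $\lambda n^2\le n^3$ on $L_2(\mu;\mathbb R^d)$. In particular, a flagged direction has $\langle G,G\rangle_\mu\ge\tau$.

Suppose that $N_0$ members of $\mathcal N$ have absolute value at least $n^{-14}$ under one such functional. Their Gram matrix has norm at most $1+2\tau N_0$, so
$$N_0n^{-28}\le(1+2\tau N_0)n^3.$$
Hence $N_0\le2n^{31}$. Counting pairs of a task and a direction gives $|\mathcal N|\le2dn^{46}\max_t|\mathcal K_t|$. Together with the depth bound and $H\le n$, this proves $\log|\mathcal L_h|\le n^C$.

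**Step 4: Each tree has a node at which $G_{u^*}$ is not flagged.** Suppose $G_{u^*}$ is flagged at $\psi$. Either it belongs to $\mathcal N$, or maximality applies. In both cases, some $G\in\mathcal N$ has $|\langle G_{u^*},G\rangle_\mu|\ge\tau/2$.

The gradient of $F$ is $-G_{u^*}$, and the Hessian of its integrand is at most $nI$. Pointwise projection does not increase $F$, because $|u^*|\le n$. One child therefore decreases $F$ by at least $\tau^2/(8n)$. Since $F>0$ and $F(0)\le n$, this cannot continue for $8n^2/\tau^2$ steps.

**Step 5: Such a node is accurate.** Choose these nodes backwards in $h$, using the node chosen at stage $h+1$ as $\psi^+$. Call their potentials $F_h$, with $F_{H+1}=0$. Let $V_t^\circ=V_{\psi^+,z_t^+}$, where $z_t^+$ is the vector of Step 1 for stage $h+1$. By (12) and Lemma 1,
$$\big(\mathbb E_t\|V_t^\circ-V^*\|_1^2\big)^{1/2}\le\rho:=3\lambda^2\sqrt d\,F_{h+1}.$$

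At the chosen node $\psi$, put $G=G_{u^*}$. The product $(G\cdot z_t)((u^*-\psi)\cdot z_t)$ is nonnegative. Overlap and $\mathbb E_tz_tz_t^\top=I$ therefore give
$$\frac{F_h-1/n}\lambda\le\mathbb E_t\big\langle G\cdot z_t,\ (u^*-\psi)\cdot z_t\big\rangle_t.\tag{16}$$
Decompose
$$(u^*-\psi)\cdot z_t=(u^*\cdot z_t-Q^*)+(\mathcal T\tilde V-\psi\cdot z_t)+(\mathcal TV_t^\circ-\mathcal T\tilde V)+(\mathcal TV^*-\mathcal TV_t^\circ).$$

Since $G$ is not flagged, $\mathbb E_t(\bar a_t+\bar b_t)\le3n^{-10}$. We bound the four contributions to (16) in order.

- The first is at most $2d/n$, by Step 1.
- The second is at most $C/n$, by (13) and $|z_t|\le n^2$.
- By (15), Cauchy–Schwarz and Lemma 3, the third is at most
$$\frac Cn+Cd\Big(\sqrt\kappa\big(\sqrt{H\rho}+(8\lambda)^{H/2}H\sqrt\kappa\big)+H\kappa\Big).$$
- The fourth is at most $\sqrt d\,\rho$.

Using $\sqrt{\kappa H\rho}\le H\kappa+\rho$, we conclude that
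$$F_h\le C\lambda^3d^{3/2}F_{h+1}+C\lambda d(8\lambda)^{H/2}H\kappa.$$
Unrolling gives $F_h\le(2d\lambda)^{CH}\log n/n$.

**Step 6: Transfer.** By (12), the chosen node has source-average error
$$\mathbb E_t\min_{Q\in\mathcal Q_\psi}\|Q-Q_h^{*,t}\|_1\le(2d\lambda)^{CH}\frac{\log n}n.$$
The tasks are independent and identically distributed. Hoeffding's inequality and a union bound over all possible nodes show that, with probability at least $1-\delta/10$, the expected error on the target is larger by at most $1/n$. By Step 3 and Lemma 4, $m\ge n^{C'}$ gives $\mathbb E\zeta_h\le1/n$. Inequality (3) completes the proof. ∎
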